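# Gibbs sampling converges globally at the worst local rate of alternating minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near a minimizer, two-block alternating minimization (AM) has a linear rate that can be read off the Hessian. We evaluate this rate at every point of a $C^2$ convex function $f$ and ask whether its supremum $\bar\sigma$ is a global rate. It is, once block minimization is replaced by block sampling. For every probability density proportional to $e^{-\beta f}$, each half step of the Gibbs sampler after the first contracts the $\chi^2$ divergence by $\bar\sigma$. The bound involves no condition number, is exact for Gaussians, and extends to many, possibly overlapping, blocks. If $f$ is strongly convex with Lipschitz Hessian, the Hessian at the minimizer alone determines the spectral gap, up to an explicit relative error. Finally, fix a bound in $(0,1)$ on $\bar\sigma$ and allow condition numbers of a sufficiently large fixed power of the dimension $d$. Annealed Gibbs sampling then halves the optimality gap with $\tilde{\mathcal O}(\sqrt d)$ exact block samples, whereas every deterministic method using block minimizers and derivatives needs $\Omega(d)$ calls in the worst case.

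## 1 Introduction and background

Let $f:\mathbb R^{m+n}\to\mathbb R$ be convex and $C^2$. Put $d=m+n$ and write

$$z=(u,v),\qquad \nabla^2f(z)=\begin{pmatrix}P(z)&R(z)\\R(z)^\top&Q(z)\end{pmatrix}.$$

AM minimizes $f$ over $u$ and over $v$ in turn. Its counterpart at inverse temperature $\beta>0$ targets the probability measure $\pi_\beta\propto e^{-\beta f}$. Whenever we write $\pi_\beta$, we assume that $e^{-\beta f}$ is integrable.

**Algorithm 1.** Two-block Gibbs sampler (AM corresponds to $\beta=\infty$)

> **input** $v^1$
> **for** $k=1,\dots,K$
> &emsp;draw $u^{k+1}$ with density proportional to $e^{-\beta f(\cdot,\,v^k)}$
> &emsp;draw $v^{k+1}$ with density proportional to $e^{-\beta f(u^{k+1},\,\cdot)}$
> **end for**

Define the *local rate* at $z$ and its worst value by

$$\sigma(z):=\|P^{-1/2}RQ^{-1}R^\top P^{-1/2}\|_{\rm op},\qquad \bar\sigma:=\sup_z\sigma(z)\le1 .$$

If $P$ or $Q$ is singular, $\sigma(z)$ is the least $\sigma\ge0$ such that $\langle a,Rb\rangle^2\le\sigma\langle a,Pa\rangle\langle b,Qb\rangle$ for all $a,b$.

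For an $L$-smooth, $\mu$-strongly convex function, the standard global bounds for AM and its accelerated variants scale with $L/\mu$ and $\sqrt{L/\mu}$ [BT13, TDGG19]. Gao [Gao26] assumes in addition a Lipschitz Hessian and obtains a non-asymptotic bound in terms of $\sigma_1:=\sigma(z^\star)$, where $z^\star$ is the minimizer. That bound applies after a burn-in. Gao notes that the constants in the burn-in are global and do not reflect the invariance of AM under blockwise affine maps. The function $\sigma(\cdot)$ has this invariance, which suggests a question: *do the local rates alone control global convergence?*

The same question arises for Algorithm 1. Its half-step rate is the square of the maximal correlation [LWK94],

$$\rho(\pi):=\sup_{a,b}\ \operatorname{Corr}_\pi\big(a(u),b(v)\big).$$

For Gaussian targets this is the rate of AM [RS97], and Gaussian approximations are used to predict it for other targets [RS01]. Rigorous bounds cover perturbations of Gaussians [Ami96] and targets with global regularity and isoperimetric constants [Wad24, GDK25]. The closest result is due to Ascolani, Lavenant and Zanella [ALZ24]. With $s$ blocks, they prove entropy contraction and a spectral gap of at least $1/(s\kappa^*)$, where $\kappa^*$ is a blockwise condition number. Like $L/\mu$, it compares the curvature at one point with the curvature at another.

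Our first result only compares curvatures at the same point.

**Theorem 1.** *Let $f$ be convex and $C^2$. Then $\rho(\pi_\beta)^2\le\bar\sigma$ for every $\beta>0$. If $\pi_\beta^v$ denotes the $v$-marginal and the initial divergence is finite, then for all $k\ge1$,*

$$\chi^2\big(\mathrm{law}(u^{k+1},v^{k+1})\,\|\,\pi_\beta\big)\le\bar\sigma^{\,2k-1}\,\chi^2\big(\mathrm{law}(v^1)\,\|\,\pi^v_\beta\big).$$

*If $\nabla^2f\succ0$ everywhere, then $\bar\sigma$ equals the supremum of $\rho^2$ over all probability measures proportional to $e^{-\beta f(z)+\langle c,z\rangle}$ with $\beta>0$ and $c\in\mathbb R^d$.*

**Remark 1.** Let $D(z)$ be the block diagonal part of $\nabla^2f(z)$. Then $\sigma(z)\le\sigma$ if and only if $\nabla^2f(z)\succeq(1-\sqrt\sigma)D(z)$. This condition is linear in $f$. It is preserved by sums, by blockwise affine substitutions and by adding separable convex terms.

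Moreover, suppose $a\Delta\preceq\nabla^2f(z)\preceq b\Delta$ for a block diagonal $\Delta\succeq0$ and $0<a\le b$. Comparing the directions $(x,y)$ and $(x,-y)$ gives

$$\sqrt{\sigma(z)}\le\frac{b-a}{b+a}.\tag{1}$$

For example, $f=\sum_j(|A_ju-a_j|^2+|B_jv-b_j|^2)^{p/2}$ with $p>2$ has $\bar\sigma\le(1-2/p)^2$ for all data, although its Hessian is in general unbounded.

Theorem 1 follows from a statement about arbitrary subspaces $V_1,\dots,V_s$ of $\mathbb R^d$, with $s\ge2$. The random-scan sampler picks $i$ with probability $p_i>0$ and resamples $z$ from $\pi$ conditioned on $z+V_i$. Let $\Pi_i$ be the corresponding conditional expectation, and let $\|\cdot\|$ be the $L^2(\pi)$ norm. The spectral gap is

$$\operatorname{gap}(\pi):=\inf_\xi\frac{\sum_ip_i\|\xi-\Pi_i\xi\|^2}{\operatorname{Var}_\pi\xi}.$$

The transition operator $\sum_ip_i\Pi_i$ is self-adjoint and positive semidefinite, so each update contracts $\chi^2$ by $(1-\operatorname{gap})^2$.

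For disjoint coordinate blocks with $p_i=1/s$, put $\Gamma:=s\cdot\operatorname{gap}$. Let $\gamma(z)$ be the largest $\gamma\le1$ with $\nabla^2f(z)\succeq\gamma D(z)$. With two blocks, $\gamma(z)=1-\sqrt{\sigma(z)}$ and $\Gamma=1-\rho$.

**Theorem 2.** *Let $f$ be convex and $C^2$. Suppose that linear maps $A_i:\mathbb R^d\to V_i$ satisfy $\sum_iA_i=I$ and*

$$\sum_ip_i^{-1}A_i^\top\nabla^2f(z)A_i\preceq C\,\nabla^2f(z)\qquad\text{for all }z.\tag{2}$$

*Then $\operatorname{gap}(\pi_\beta)\ge1/C$ for every $\beta>0$. In particular, $\Gamma(\pi_\beta)\ge\inf_z\gamma(z)$ for disjoint coordinate blocks.*

For a constant Hessian, (2) is the stable splitting condition from subspace correction methods [Xu92]. For $C^2$ potentials, the assumptions of [ALZ24] imply $\gamma(z)\ge1/\kappa^*$, so Theorem 2 contains their spectral gap bound (Corollary 3.7 there).

The next result replaces the worst point by the minimizer. Part (i) needs no smoothness constant $L$, and part (ii) needs no global strong convexity.

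**Theorem 3.** *Consider disjoint coordinate blocks. Let $f$ be convex with minimizer $z^\star$ and with $H$-Lipschitz Hessian in operator norm. For $\mu>0$, put*

$$\gamma_1:=\gamma(z^\star),\qquad\delta:=H\sqrt{\frac{d}{\beta\mu^3}}.$$

*(i) If $f$ is $\mu$-strongly convex, then*

$$\frac{\gamma_1}{1+4\delta}\le\Gamma(\pi_\beta)\le(1+\delta)^2\gamma_1 .$$

*(ii) If $f$ is $L$-smooth and $\nabla^2f(z^\star)\succeq\mu I$, then $\Gamma(\pi_\beta)\ge\frac{1-\delta'}{1+\delta'}\gamma_1$, where $\delta':=4\delta+64\frac L\mu\delta^2$.*

The error is relative, so part (i) remains accurate when $\gamma_1$ is tiny. Remark 3 below shows that its order cannot be improved for small $\delta$.

We now return to minimization. Sampling gives an algorithm whose cost depends on $L$ and $1/\varepsilon$ only through logarithms.

**Theorem 4.** *Let $f$ be convex, $C^2$ and $L$-smooth, with $s$ disjoint coordinate blocks and $\gamma(z)\ge\gamma>0$ everywhere. Suppose a minimizer lies within distance $r_0$ of a given point $z^0$. Let $0<\varepsilon\le Lr_0^2$ and $0<\eta\le1/2$. Given these parameters, an annealed Gibbs sampler finds $z$ with $f(z)-f(z^\star)\le\varepsilon$, with probability at least $1-\eta$, using*

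$$\mathcal O\Big(\frac{s\sqrt d}{\gamma}\log^2\frac{dLr_0^2}{\eta\varepsilon}\Big)$$

*exact block samples from measures proportional to $\exp\big(-\beta f(z)-d|z-z^0|^2/(2r_0^2)\big)$.*

Deterministic block minimization cannot match this. Let an *oracle call* at $(u,v)$ return the value and all derivatives of $f$ at that point, together with $\arg\min f(\cdot,v)$ and $\arg\min f(u,\cdot)$.

**Theorem 5.** *For each $\sigma\in(0,1)$ there is a constant $C_\sigma$ with the following property. For every $n\ge14$ and every deterministic method making at most $n/14$ oracle calls, there is a $C^\infty$, $L$-smooth, $\mu$-strongly convex $f$ on $\mathbb R^{n+n}$ with*

$$\bar\sigma\le\sigma,\qquad L/\mu\le C_\sigma n^{12/\sqrt\sigma},$$

*on which the output $\hat z$ satisfies $f(\hat z)-f(z^\star)\ge\frac12\big(f(0)-f(z^\star)\big)>0$.*

Thus the answer to our question is positive at every positive temperature and negative at zero temperature. On the functions of Theorem 5, the method of Theorem 4 succeeds with constant probability after $\mathcal O_\sigma(\sqrt n\log^2n)$ block samples.

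**Remark 2.** The results have two limitations.

- Theorems 1–3 concern the spectral gap. Unlike [ALZ24], they do not give entropy contraction. From a cold start, the initial $\chi^2$ divergence can be exponential in $d$.
- Theorems 4 and 5 use different oracles, and Theorem 5 covers deterministic methods only.

## 2 Global convergence analysis of the Gibbs sampler

We use Hörmander's $L^2$ duality method [Hör65], in the form applied to log-concave measures in [CFM04]. Helffer [Hel98] and Ledoux [Led01] split the underlying Bochner identity into coordinates to prove Poincaré inequalities for diffusions. Here the identity is used to write a function as a sum of pieces with vanishing conditional means. It is applied both to the sum and to each piece, so the two sides involve the Hessian at the same point.

Except in the proof of Theorem 4 and in the limit $\beta\to\infty$, we absorb $\beta$ into $f$ and write $\pi\propto e^{-f}$. This changes none of $\sigma(z)$, $\gamma(z)$, $\delta$, $\delta'$ or (2). We write $|\cdot|$ for the Euclidean or Frobenius norm, and $L_0^2$ for the centered functions in $L^2(\pi)$. For a vector field $X$, let

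$$\partial^*X:=\langle\nabla f,X\rangle-\operatorname{div}X .$$

The following facts are standard. Appendix A contains a proof.

**Lemma 1.** *Let $X$ be a smooth, compactly supported vector field.*

- *(a) $\|\partial^*X\|^2=\mathbb E\operatorname{tr}\big((\nabla X)^2\big)+\mathbb E\langle X,\nabla^2f\,X\rangle$.*
- *(b) If $X$ takes values in $V_i$, then $\Pi_i\partial^*X=0$.*
- *(c) The functions $\partial^*\nabla\phi$ with $\phi\in C_c^\infty$ are dense in $L^2_0$.*

From now on $X=\nabla\phi$ with $\phi\in C_c^\infty$. Then $\nabla X$ is symmetric. Since $\operatorname{tr}(S^2)\le|S|^2$ for every square matrix $S$, part (a) gives, for any constant matrix $A$,

$$\begin{aligned}\|\partial^*X\|^2&=\|\nabla X\|^2+\mathbb E\langle X,\nabla^2f\,X\rangle,\\ \|\partial^*(AX)\|^2&\le\|A\nabla X\|^2+\mathbb E\langle AX,\nabla^2f\,AX\rangle.\end{aligned}\tag{3}$$

**Lemma 2.** *Let $A_i:\mathbb R^d\to V_i$ be linear with $\sum_iA_i=I$. If $\sum_ip_i^{-1}\|\partial^*(A_iX)\|^2\le C\|\partial^*X\|^2$ for all $X=\nabla\phi$, then $\operatorname{gap}(\pi)\ge1/C$.*

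**Proof.** Put $g=\partial^*X$ and $g_i=\partial^*(A_iX)$. Then $g=\sum_ig_i$, and $\Pi_ig_i=0$ by Lemma 1(b). For $\xi\in L_0^2$, Cauchy–Schwarz gives

$$\mathbb E[\xi g]=\sum_i\mathbb E[(\xi-\Pi_i\xi)g_i]\le\Big(\sum_ip_i\|\xi-\Pi_i\xi\|^2\Big)^{1/2}\sqrt C\,\|g\| .$$

By Lemma 1(c) we may let $g\to\xi$. This yields $\|\xi\|^2\le C\sum_ip_i\|\xi-\Pi_i\xi\|^2$. □

**Proof of Theorem 2.** The matrix $M=\int_{|z|\le t}\nabla^2f(z)\,dz$ is positive definite for large $t$. Otherwise all the Hessians would share a null vector, so $f$ would be affine in that direction and $e^{-f}$ would not be integrable.

Both (2) and the gap are invariant under linear changes of coordinates, which conjugate the maps $A_i$. We may therefore assume that $M=I$. Integrating (2) then gives $\sum_ip_i^{-1}A_i^\top A_i\preceq CI$, and hence

$$\sum_ip_i^{-1}\|A_i\nabla X\|^2\le C\|\nabla X\|^2 .$$

This compares the first terms in (3), and (2) compares the second terms. Lemma 2 applies.

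For coordinate blocks, take the $A_i$ to be the coordinate projections. The left side of (2) is then $sD(z)$. □

**Proof of Theorem 1.** With two blocks, $\Pi_1=\mathbb E[\cdot\mid v]$ and $\Pi_2=\mathbb E[\cdot\mid u]$. Let $S(a,b)=a(u)+b(v)$ act on pairs of centered functions. Its squared operator norm is $1+\rho$, and $SS^*=\Pi_1+\Pi_2$ on $L_0^2$. Hence $\Gamma=2-(1+\rho)=1-\rho$, and Theorem 2 gives $\rho\le\sqrt{\bar\sigma}$.

After the first half step, the density of the chain relative to $\pi$ is that of $\mathrm{law}(v^1)$ relative to $\pi^v$. Each later half step replaces this function of one block by its conditional expectation given the other. Its variance is thereby multiplied by at most $\rho^2$. There are $2k-1$ such half steps.

For the last claim, note that linear terms do not change $\bar\sigma$, so the supremum is at most $\bar\sigma$. Conversely, fix $z_0$ and take $c=\beta\nabla f(z_0)$. The variable $y=\sqrt\beta(z-z_0)$ has potential

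$$\beta\big[f(z_0+y/\sqrt\beta)-f(z_0)-\langle\nabla f(z_0),y/\sqrt\beta\rangle\big].$$

As $\beta\to\infty$, this tends to $\frac12\langle y,\nabla^2f(z_0)y\rangle$. By convexity it is at least a positive constant times $\min(|y|^2,|y|)$ for all $\beta\ge1$. Dominated convergence shows that the covariance of $y$ tends to $\nabla^2f(z_0)^{-1}$. For that covariance, the largest squared correlation between linear functions of the two blocks is $\sigma(z_0)$. □

Theorem 3 requires control of the region far from $z^\star$. The term $\|\nabla X\|^2$ in (3) provides it, through a Hardy-type inequality.

**Lemma 3.** *Let $f$ be convex with $\nabla^2f\succeq aI\succ0$ on the ball of radius $t\in(0,\infty]$ around $z^\star$. Put $r_t(z)=\min(|z-z^\star|,t)$. Then*

$$\|r_tX\|\le\sqrt{d/a}\,\|X\|+\frac2a\|\nabla X\| .$$

**Proof.** The Lipschitz field $Y=r_t\,(z-z^\star)/|z-z^\star|$ satisfies $|Y|=r_t$, $\operatorname{div}Y\le d$ and $\langle\nabla f,Y\rangle\ge ar_t^2$. Integration by parts gives

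$$a\|r_tX\|^2\le\mathbb E\big[\langle\nabla f,Y\rangle|X|^2\big]=\mathbb E\operatorname{div}(|X|^2Y)\le d\|X\|^2+2\|r_tX\|\,\|\nabla X\| .$$

It remains to solve this quadratic inequality for $\|r_tX\|$. □

**Proof of Theorem 3.** Define

$$B=\|\partial^*X\|^2,\qquad B_\star=\|\nabla X\|^2+\mathbb E\langle X,\nabla^2f(z^\star)X\rangle,\qquad B_0=\|\nabla X\|^2+\mu\|X\|^2,$$

and let $\mathcal E=\mathbb E\big[\|\nabla^2f(z)-\nabla^2f(z^\star)\|_{\rm op}|X|^2\big]$. Taking the block diagonal part does not increase the operator norm, and $\gamma_1\le1$. So (3), with the coordinate projections $A_i$, gives

$$|B-B_\star|\le\mathcal E,\qquad\sum_i\|\partial^*(A_iX)\|^2\le\|\nabla X\|^2+\mathbb E\langle X,DX\rangle\le\frac{B_\star+\mathcal E}{\gamma_1}.\tag{4}$$

*Lower bound in (i).* Apply Lemma 3 with $a=\mu$ and $t=\infty$. Since $d\ge2$,

$$\|r_\infty X\|\le\frac{\sqrt{(d+4)B_0}}{\mu}\le\frac{2\sqrt{dB_0}}{\mu}.$$

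Strong convexity gives $B_0\le B$, so $\mathcal E\le H\|r_\infty X\|\|X\|\le2\delta B$. The last expression in (4) is then at most $(1+4\delta)B/\gamma_1$, and Lemma 2 gives the bound.

*Part (ii).* Apply Lemma 3 with $a=\mu/2$ and $t=\mu/(2H)$. It gives $\|r_tX\|\le\sqrt{(2d+16)B_0}/\mu\le4\sqrt{dB_0}/\mu$. The Hessian difference is at most $Hr_t+Lr_t^2/t^2$ everywhere. Therefore

$$\mathcal E\le H\|r_tX\|\|X\|+\frac L{t^2}\|r_tX\|^2\le\delta'B_0\le\delta'B_\star .$$

If $\delta'<1$, then $B_\star\le B/(1-\delta')$, and (4) with Lemma 2 proves the claim. If $\delta'\ge1$, the claim is trivial.

*Upper bound in (i).* Write $r=|z-z^\star|$. From $\mathbb E\langle\nabla f,z-z^\star\rangle=d$ we get $\mathbb Er\le\sqrt{d/\mu}$. Also,

$$D(z^\star)\preceq(1+Hr/\mu)D(z),\qquad\nabla^2f(z)\preceq(1+Hr/\mu)\nabla^2f(z^\star).$$

The Brascamp–Lieb inequality [BL76] states that $\operatorname{Var}\xi\le\mathbb E\langle\nabla\xi,(\nabla^2W)^{-1}\nabla\xi\rangle$ under a density proportional to $e^{-W}$ with $\nabla^2W\succ0$. Apply it to $\xi=\langle c,z\rangle$ under each conditional law:

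$$\sum_i\|\xi-\Pi_i\xi\|^2\le\mathbb E\langle c,D^{-1}c\rangle\le(1+\delta)\langle c,D(z^\star)^{-1}c\rangle .$$

For a constant vector $b$, integration by parts gives $\operatorname{Cov}(\xi,\langle\nabla f,b\rangle)=\langle c,b\rangle$ and $\|\langle\nabla f,b\rangle\|^2=\mathbb E\langle b,\nabla^2f\,b\rangle$. Optimizing Cauchy–Schwarz over $b$ yields

$$\operatorname{Var}\xi\ge\langle c,(\mathbb E\nabla^2f)^{-1}c\rangle\ge\frac{\langle c,\nabla^2f(z^\star)^{-1}c\rangle}{1+\delta}.$$The minimum over $c\neq0$ of $\langle c,D(z^\star)^{-1}c\rangle/\langle c,\nabla^2f(z^\star)^{-1}c\rangle$ is $\gamma_1$. □

**Remark 3.** Let $\omega$ be smooth, compactly supported in $(0,3)$, and equal to $1$ on $[1/2,2]$. For small fixed $\tau>0$, take $\beta=1$ and

$$f(z)=\tfrac12|z|^2+\tau u_1v_1\,\omega(|z|/\sqrt d).$$

Then $\nabla^2f=I+\mathcal O(\tau)$, $H=\mathcal O(\tau/\sqrt d)$, $\gamma_1=1$ and $\delta=\mathcal O(\tau)$. As $d\to\infty$, both $\pi$ and the Gaussian obtained by setting $\omega\equiv1$ concentrate on the shell where $\omega=1$. There the two densities are proportional. The correlation of $u_1$ and $v_1$ therefore tends to $-\tau$, so $\Gamma\le1-\tau+o(1)$. A relative error of order $\delta$, including the factor $\sqrt d$, does occur.

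**Proof of Theorem 4.** We use the geometric cooling schedule of Kalai and Vempala [KV06]. Put $\lambda=d/r_0^2$ and

$$W_\beta=\beta f+\tfrac\lambda2|z-z^0|^2,\qquad\nu_\beta\propto e^{-W_\beta},\qquad\ell(\beta)=\log\int e^{-W_\beta}.$$

By Theorem 2, every $\nu_\beta$ has spectral gap at least $\gamma/s$.

The minimizer of $W_\beta$ lies within $r_0$ of $z^0$. By $\lambda$-strong convexity, the mean squared distance to this minimizer is at most $d/\lambda=r_0^2$. Thus $\mathbb E|z-z^0|^2\le4r_0^2$ and $\mathbb E|z-z^\star|^2\le9r_0^2$ under $\nu_\beta$. The Brascamp–Lieb inequality gives

$$\operatorname{Var}\big(\tfrac\lambda2|z-z^0|^2\big)\le4d,\qquad\operatorname{Var}f\le9L^2r_0^4 .$$

The potential of any log-concave density on $\mathbb R^d$ has variance at most $d$ [FMW16]. Apply this to $W_\beta$ and use the triangle inequality for standard deviations:

$$\ell''(\beta)=\operatorname{Var}_{\nu_\beta}f\le\min\{9d/\beta^2,\ 9L^2r_0^4\}.\tag{5}$$

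Set $\beta_1=\eta/(5Lr_0^2)$, $\alpha=1/(1+3\sqrt d)$ and $\beta_{j+1}=(1+\alpha)\beta_j$. Let $J$ be the first index with $\beta_J\ge4d/(\eta\varepsilon)$. Start from the Gaussian $\nu_0$. For $j=2,\dots,J$, make $\lceil(s/\gamma)\log(3J/\eta)\rceil$ random-scan updates with target $\nu_{\beta_j}$. Since $J=\mathcal O\big(\sqrt d\log\frac{dLr_0^2}{\eta\varepsilon}\big)$, the total cost is as stated.

By (5), $\mathrm{KL}(\nu_0\|\nu_{\beta_1})\le\frac92\beta_1^2L^2r_0^4$. Pinsker's inequality bounds the total variation distance by $\eta/3$. Again by (5),

$$\log\big(1+\chi^2(\nu_\beta\|\nu_{(1+\alpha)\beta})\big)=\ell((1-\alpha)\beta)-2\ell(\beta)+\ell((1+\alpha)\beta)\le\frac{9d\alpha^2}{(1-\alpha)^2}=1 .$$

A stage started exactly from the preceding target therefore ends within $\eta/(3J)$ of its own target in total variation. Markov kernels do not increase this distance, so the output law is within $2\eta/3$ of $\nu_{\beta_J}$.

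Finally, convexity and $\mathbb E\langle\nabla W_\beta,z-z^\star\rangle=d$ give

$$\beta\,\mathbb E[f-f(z^\star)]\le d-\lambda\,\mathbb E\langle z-z^0,z-z^\star\rangle\le d+\lambda r_0^2/4=5d/4 .$$

By Markov's inequality, a sample from $\nu_{\beta_J}$ fails with probability at most $\eta/3$. □

The lower bound needs a function in which each coordinate hides all later ones, although the two blocks are weakly coupled everywhere. It is constructed in Appendix B.

**Lemma 4.** *Let $\sigma\in(0,1)$ and $\theta=\sqrt\sigma/3$. There are a constant $C_0=C_0(\sigma)$ and a $C^\infty$ function $w\ge0$ vanishing on $[-1/2,\infty)$ such that, for every $T\ge2$, some $C^\infty$ function $G:\mathbb R^T\to[0,T]$ has the following properties.*

- *(a) $F(x):=-G(x)+\sum_kw(x_k)$ is convex and $C_0$-smooth. It has $\bar\sigma\le\sigma$ for the partition into odd and even coordinates.*
- *(b) On $\{x_k<1\}$, we have $G\le k$, and $G$ does not depend on $x_{k+1},\dots,x_T$.*
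- *(c) $G(h,\dots,h)\ge T/2$ for $h=C_0T^{2/\theta}$.*

**Proof of Theorem 5.** We use a resisting oracle [NY83]. Put $N=\lfloor n/14\rfloor$, $T=24N$ and $\mu=1/(2h^2)$. Let the odd-indexed vectors $e_k\in\mathbb R^n$ be orthonormal, and likewise the even-indexed ones. Define

$$f(u,v)=F(x)+\tfrac\mu2|z|^2,\qquad x_k=\begin{cases}\langle e_k,u\rangle,&k\text{ odd},\\\langle e_k,v\rangle,&k\text{ even}.\end{cases}$$

By Remark 1, $\bar\sigma\le\sigma$. Also $L/\mu\le1+2C_0h^2\le C_\sigma n^{12/\sqrt\sigma}$. Lemma 4(c) gives $f(z^\star)\le-T/2+T/4=-6N$, while Lemma 4(b) gives $-1\le f(0)\le0$.

We may assume that the method makes exactly $N$ calls, and we treat its output as query $N+1$. When query $z_i=(u_i,v_i)$ arrives, choose $e_{2i-1}$ orthogonal to $u_1,\dots,u_i$ and $e_{2i}$ orthogonal to $v_1,\dots,v_i$, keeping each family orthonormal. At the end, choose the remaining vectors orthogonal to the corresponding blocks of all queries. This is possible because $n\ge12N+(N+1)$.

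The answers to query $i$ depend only on $e_1,\dots,e_{2i}$. To see this, let

$$f_i(z)=F(x_1,\dots,x_{2i},0,\dots,0)+\tfrac\mu2|z|^2 .$$

At $z_i$ we have $x_k=0$ for all $k\ge2i-1$. By Lemma 4(b), $f=f_i$ near $z_i$. On both block slices through $z_i$, the same property gives $f=f_i+\sum_{k>2i}w(x_k)\ge f_i$. The minimizer of $f_i$ on either slice has $x_k=0$ for $k>2i$, so it also minimizes $f$ on that slice. The adaptive construction is therefore consistent.

The output has $x_{2N+1}=0$, so $f(\hat z)\ge-(2N+1)\ge-3N\ge f(z^\star)/2$. Hence $f(\hat z)-f(z^\star)\ge-f(z^\star)/2\ge\frac12(f(0)-f(z^\star))$. □

## A Proof of Lemma 1

**Proof.** We have $e^{-f}\partial^*X=-\operatorname{div}(e^{-f}X)$. Hence $\mathbb E[\xi\,\partial^*X]=\mathbb E\langle X,\nabla\xi\rangle$ for every $\xi\in C^1$.

(a) Take $\xi=\partial^*X$ and put $Y=(\nabla X)X$. Since $\operatorname{div}Y=\operatorname{tr}((\nabla X)^2)+\langle X,\nabla\operatorname{div}X\rangle$,

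$$\langle X,\nabla\partial^*X\rangle=\langle X,\nabla^2f\,X\rangle+\operatorname{tr}\big((\nabla X)^2\big)+\partial^*Y .$$

The last term has mean zero.

(b) If $X$ takes values in $V_i$, then $\operatorname{div}(e^{-f}X)$ only involves derivatives along $V_i$. Its integral over each translate of $V_i$ vanishes.

(c) Suppose $\xi\in L^2(\pi)$ is orthogonal to every $\partial^*\nabla\phi$. Then $\zeta=\xi e^{-f}\in L^2_{\rm loc}$ satisfies $\Delta\zeta=-\operatorname{div}(\zeta\nabla f)$ in the sense of distributions. The right side lies in $H^{-1}_{\rm loc}$, so $\zeta$ and $\xi$ lie in $H^1_{\rm loc}$. It follows that $\mathbb E\langle\nabla\xi,\nabla\phi\rangle=0$ for all compactly supported $\phi\in H^1$.

Take $\phi=\omega_j^2\xi$, where $\omega_j\in C_c^\infty$ equals $1$ on $\{|z|\le j\}$ and $|\nabla\omega_j|\le1/j$. Then

$$\|\nabla(\omega_j\xi)\|^2=\mathbb E\big[\xi^2|\nabla\omega_j|^2\big]\to0 .$$

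Thus $\xi$ is constant. □

## B Proof of Lemma 4

**Proof.** We nest harmonic means, with a cutoff at each level. Fix a smooth $\omega_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$. Put $\omega=\omega_0^2$, so that $|\omega'|\le C\sqrt\omega$. For a small $\epsilon=\epsilon(\theta)\le1/8$, chosen below, define

$$\Phi(t,y)=\Big(\frac1{\epsilon t^\theta}+\frac{\omega(t)}y\Big)^{-1},\qquad t,y\ge1 .$$

Write $p=\Phi/(\epsilon t^\theta)$, $g=\Phi/y$ and $q=\omega g=1-p$. We have $\Phi\le y$ for $t\ge4$ and $\Phi\le4\epsilon$ for $t\le4$. For small $\epsilon$, it follows that

$$0<\Phi\le y,\qquad0\le\Phi_y=\Phi q/y\le1,\qquad|\Phi_t|=\Phi\,|p\theta/t-g\omega'|\le1 .\tag{6}$$

*One level.* Dots denote derivatives along a line with direction $(\dot t,\dot y)$. Put

$$a=\theta\dot t/t,\qquad b=\dot y/y,\qquad V=pa^2+qb^2,\qquad c=\dot\Phi/\Phi=pa+qb-g\omega'\dot t .$$

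Differentiating $1/\Phi$ twice gives

$$-\ddot\Phi/\Phi=(\theta^{-1}-1)pa^2+W,\qquad W:=2(V-c^2)+g\omega''\dot t^2-2g\omega'\dot t\,b .$$

We claim that, for small $\epsilon$,

$$-pa^2\le W\le3(V-c^2)+pa^2 .\tag{7}$$

For $t\notin(3,4)$, the derivatives of $\omega$ vanish. Then $c^2\le V$ by Jensen's inequality, and (7) follows.

For $t\in(3,4)$, we have $g\le4\epsilon$ and $p\ge1/2$. If $V=0$, every term in (7) vanishes. Otherwise normalize $V=1$. Then $a$ and $\dot t$ are bounded in terms of $\theta$, and

$$|qb|\le\sqrt q,\qquad|g\omega'b|\le C\sqrt g\,\sqrt q\,|b|\le C\sqrt g .$$

As $\epsilon\to0$, we therefore have $V-c^2=qb^2+o(1)$ and $W=2qb^2+o(1)$, uniformly in $t$, $y$ and the direction. Each inequality in (7) then holds with slack at least $1-o(1)$. This proves the claim, and so

$$(\theta^{-1}-2)pa^2\le-\ddot\Phi/\Phi\le(\theta^{-1}+3)pa^2+3qb^2-3c^2 .\tag{8}$$

*The chain.* For $t\in[1,\infty)^T$, set $U_{T+1}=0$ and $U_k=\Phi(t_k,1+U_{k+1})$. Along a line with direction $\dot t\in\mathbb R^T$, define

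$$\Delta_{T+1}=0,\qquad\Delta_k=\Phi\,pa^2+\Phi_y\Delta_{k+1},$$

where the quantities on the right are evaluated at level $k$. By (6) and $\Phi\le\epsilon t^\theta$, each $\Delta_k$ is a diagonal quadratic form in $\dot t$ with coefficients in $[0,1]$. We show by backward induction that

$$(\theta^{-1}-2)\Delta_k\le-\ddot U_k\le(\theta^{-1}+3)\Delta_k-3\dot U_k^2/U_k .\tag{9}$$

For $k=T$, this is (8) with $b=0$. For $k<T$, the chain rule gives $-\ddot U_k=-\ddot\Phi-\Phi_y\ddot U_{k+1}$, with $\dot y=\dot U_{k+1}$. The lower bounds in (8) and (9) add directly. For the upper bound, $\Phi c^2=\dot U_k^2/U_k$, and the term $3\Phi qb^2$ is absorbed because

$$\Phi_y\,\dot U_{k+1}^2/U_{k+1}\ge\Phi qb^2 .$$

This proves (9). Thus $-U_1$ is convex, with Hessian at most $(\theta^{-1}+3)I$. By (1), the square root of its local rate is at most $5/(2\theta^{-1}+1)\le\sqrt\sigma$.

*Extension to $\mathbb R^T$.* Let $\psi$ be smooth and convex, equal to the identity on $[-1/2,\infty)$ and constant on $(-\infty,-1]$. Then $0\le\psi'\le1$ and $\psi\ge-1$. Define

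$$w(x)=\psi(x)-x,\qquad G(x)=U_1\big(2+\psi(x_1),\dots,2+\psi(x_T)\big).$$

With $\Psi=\operatorname{diag}(\psi'(x_k))$,

$$\nabla^2F=\Psi(-\nabla^2U_1)\Psi+\operatorname{diag}\big((1-\partial_kU_1)\psi''(x_k)\big).$$

By (6), $|\partial_kU_1|\le1$. The second matrix is therefore positive semidefinite and bounded independently of $T$. Remark 1 now gives (a).

If $x_k<1$, then $\omega(t_k)=0$. So $U_k=\epsilon t_k^\theta\le1$, independently of the later coordinates. Since $U_j\le1+U_{j+1}$ for all $j$, we obtain (b), and also $G\le T$.

Finally, take $C_0\ge(2/\epsilon)^{1/\theta}$. At $(h,\dots,h)$, every cutoff equals $1$ and $\epsilon t_k^\theta\ge2T^2$. With $y=1+U_{k+1}\le T$,

$$U_k\ge y-\frac{y^2}{2T^2}\ge U_{k+1}+\frac12 .$$

Summing over $k$ proves (c). □
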